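# Erasing and Forging Labels: Interception Attacks on Quantum Classifiers of Smoothly Generated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure guarantees adversarial examples for quantum classifiers, but the resulting attacks assume that the adversary knows the state. An interceptor holds only copies of it and must act by a quantum channel. We determine the optimal robustness against a computationally unbounded interceptor who knows the data distribution and the class under attack, and who may withhold a fixed fraction of the copies. The data form two equiprobable classes, generated from a Gaussian latent space by an $L$-Lipschitz map. We show that the label can be *erased*, for every accurate classifier, with a per-copy disturbance $O(L)$, whatever the dimension and the number of copies. *Forging* the opposite label, against a classifier that may abstain, can cost more. The best robustness over such tasks is $\Theta(\min\{1,L\sqrt n\})$ for pure states of $n$ qubits, and $\Theta(\min\{1,L\sqrt{\ln n}\})$ for the standard product encoding. In particular, we construct a task with adversarial examples at distance $O(1/\sqrt n)$ on which every forging channel causes constant disturbance.

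## I. Introduction

A classifier on high-dimensional data can often be misled by a small change of its input. Concentration of measure explains this without reference to the classifier: in a concentrated distribution, most samples lie near the boundary of any large class [1, 2]. Liu and Wittek used this argument to show that quantum classifiers are exponentially vulnerable on Haar-random states [3]. Liao, Convy, Huggins and Whaley [4] argued that realistic inputs are instead generated smoothly from a Gaussian latent space. For images encoded in $n$ qubits they arrived at the much milder scale $1/\sqrt n$, and they asked whether another encoding could do better.

These results show that a nearby state with a different label exists. A dishonest sender, who has a description of the sample, can prepare it. The threat model of [4] also includes an interceptor on a quantum network, whose position is different. The required perturbation depends on the sample, and the transmitted copies may be enough to classify the sample while being far too few to learn it. Measuring the copies also disturbs them. It is therefore unclear whether the concentration bounds apply to an interceptor at all.

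We answer this question for two equiprobable classes and an $L$-Lipschitz generator. We assume that the interceptor knows the class it attacks, and that the receiver tolerates the loss of a fixed fraction of the copies. The answer depends on the goal of the attack.

First, the interceptor can always make the two classes indistinguishable with disturbance $O(L)$. This follows from a coupling theorem for ensembles of quantum states that has no dependence on dimension. Second, for pure states of $n$ qubits, the interceptor can make one class pass for the other with disturbance $O(L\sqrt n)$, or $O(L\sqrt{\ln n})$ for product states. Third, both factors are necessary. At the scale $L\asymp1/\sqrt n$ studied in [4], robustness to forgery therefore vanishes for every product-encoded task, whereas it is constant for a suitable task on entangled states.

Section II fixes the model and reviews earlier work. Section III treats erasure, and Section IV treats forgery and the matching lower bounds. Section V summarizes the scalings and their limitations. All proofs are in the appendices.

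## II. Background

### A. Generated Quantum Data

We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity and $\theta=\arccos\sqrt F$ for the Bures angle, so that $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F}\le\theta$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants.

An *$L$-Lipschitz task* consists of a generator $g$ from $\mathbb R^m$ to the states of a finite-dimensional system, with
$$\theta\big(g(z),g(z')\big)\le L\|z-z'\|_2,$$
and a partition of $\mathbb R^m$ into two sets $Z_0,Z_1$ of standard Gaussian measure $1/2$. The latent dimension $m$ is arbitrary. Class $b$ has the distribution $\mu_b$ of $g(z)$ conditioned on $z\in Z_b$. For any distributions $\mu_0,\mu_1$ of states we put
$$\rho_b^{(j)}=\mathbb E_{\rho\leftarrow\mu_b}\,\rho^{\otimes j}.$$

A task is *product-encoded* if all its states have the form used in [4],
$$|\phi(u)\rangle=\bigotimes_{i=1}^n\Big[\cos\big(\tfrac\pi2u_i\big)|0\rangle+\sin\big(\tfrac\pi2u_i\big)|1\rangle\Big],\qquad u\in[0,1]^n.\tag{1}$$

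### B. Quantum Adversarial Attacks

The sender transmits $k$ copies of a sample. The receiver requires $\ell=\lceil(1-\varepsilon)k\rceil$ of them, where $0<\varepsilon\le1/2$ is the tolerated loss. A classifier is an arbitrary joint measurement on $\ell$ copies with outcomes $0$, $1$ and "abstain". It is *accurate* if, for each $b$, it returns $b$ on $\rho_b^{(\ell)}$ with probability at least $0.9$.

**Definition 1.** An interception attack on class $b$ is a channel $\Lambda$ from $k$ copies to $\ell$ copies. It may depend on the task, the classifier and $b$, but not on the sample. Let $\sigma_\rho$ be the state of a uniformly chosen copy in $\Lambda(\rho^{\otimes k})$. The *disturbance* is
$$D_b(\Lambda)=\Big(\mathbb E_{\rho\leftarrow\mu_b}\big[1-F(\rho,\sigma_\rho)\big]\Big)^{1/2}.$$

The mean trace distance between $\rho$ and $\sigma_\rho$ is at most $D_b$. For pure samples it is at least $D_b^2$, which is the expected fraction of delivered copies that would fail a projection onto the true sample.

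**Definition 2.** An attack on class $b$ *erases* the label if the classifier returns $b$ with probability at most $1/2$. It *forges* the label if the classifier returns $1-b$ with probability at least $1/2$. The robustness $r_{\rm erase}$, respectively $r_{\rm forge}$, is the least disturbance of such an attack on either class.

The two notions coincide for a classifier that never abstains.

### C. Concentration of Measure Phenomenon

We use concentration in its transport form.

**Proposition 1.** *Suppose an $L$-Lipschitz task has an accurate classifier on at most $k$ copies, and let $W=3L$. Then $k\ge W^{-2}$, and $\mu_0,\mu_1$ have a coupling with $\mathbb E\,\theta^2\le W^2$. If all samples are pure product states, the angles $\theta_i$ between corresponding factors satisfy $\mathbb E\sum_i\theta_i^2\le W^2$.*

Appendix A gives the proof. A sender can thus forge with disturbance $3L$ by transmitting the coupled sample.

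If the copies are classical, meaning that all samples commute, an interceptor can imitate the sender. It reads the copies, draws a sample from the posterior, draws the coupled sample, and applies a maximal coupling to each copy. This reproduces the other class exactly and changes an expected fraction of at most $3L$ of the copies. For quantum data, the first step is unavailable.

### D. Related Work

The bounds of [3, 4] concern perturbations chosen with knowledge of the state. Dowling *et al.* [5] emphasized the question of whether such attacks can be implemented, and proved guarantees against restricted attacks on encoded classical data. Gong and Deng [6] studied sample-independent unitary perturbations, and Li *et al.* [7] studied the measurement cost of gradient attacks. Aliakbarpour *et al.* [8] let the adversary corrupt classical measurement outcomes, where classical couplings apply. To our knowledge, robustness on generated data against arbitrary channels on all the copies has not been determined before.

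Classically, optimal transport characterizes adversarial risk [9, 10]. Theorem 1 is a quantum counterpart of the attack side of those results. Abstention improves the classical robust radius by at most a factor of two [11], in contrast with Theorem 3. Transport of quantum states by channels was studied in [12], with a different cost.

Our proofs borrow several ideas. The variational problem behind Theorem 1 is modeled on the Schrödinger bridge, of which [13] gives a quantum version. Lemma 1 is a stability statement for data processing in the spirit of [14], and Lemma 2 uses the interpolation method of [15, 16]. Theorem 2 combines the recovery map of [16] with a chain-rule argument familiar from de Finetti theorems [17]. Theorem 3 makes the quantum signatures of Gottesman and Chuang [18] depend smoothly on a Gaussian latent vector.

## III. Erasing a Label

**Theorem 1.** *Let $\mu_0,\mu_1$ be distributions of pure or mixed states of a finite-dimensional system. Suppose they have a coupling with $\mathbb E\,\theta^2\le W^2$, and let $k\ge W^{-2}$. Then there are channels $\Lambda_0,\Lambda_1$ from $k$ copies to $\ell=\lceil(1-\varepsilon)k\rceil$ copies such that*
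$$\Lambda_0\big(\rho_0^{(k)}\big)=\Lambda_1\big(\rho_1^{(k)}\big),\qquad D_b(\Lambda_b)\le\frac{CW}{\varepsilon}\quad(b=0,1).$$

The proof is in Appendix B. The two outputs are exactly equal, so every classifier is correct with probability at most $1/2$ on one of the classes. The constant does not depend on the dimension, on $k$, or on whether $k$ copies suffice to learn the sample.

The attack is a joint measurement that selects which copies to discard. We obtain it from a variational problem whose stationarity condition says that the outputs agree. The coupling bounds the value of this problem by $O(kW^2/\varepsilon)$. The value is monotone in the numbers of input and output copies, so for some choice of these numbers one further copy changes it by only $O(W^2/\varepsilon^2)$. We show that this forces the measurement to act almost trivially on a typical retained copy.

Filling the missing positions with a fixed state gives a weaker bound that needs no tolerance to loss.

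**Corollary 1.** *Suppose an accurate classifier for an $L$-Lipschitz task uses all $k$ transmitted copies. Then some channel from $k$ copies to $k$ copies erases the label of one class, with $\mathbb E\|\rho-\sigma_\rho\|_1\le C\sqrt L$.*

## IV. Forging a Label

### A. An Attack on Arbitrary Pure Data

The common output in Theorem 1 need not resemble either class, and a classifier may abstain on it. A forger can avoid this by reproducing the other class.

**Theorem 2.** *Let $\mu_0,\mu_1$ be distributions of pure product states on $(\mathbb C^d)^{\otimes p}$, with $d\ge2$ and $p\ge1$. Suppose they have a coupling with $\mathbb E\sum_{i=1}^p\theta_i^2\le W^2$, and let $k\ge W^{-2}$. Then there is a channel $\Lambda$ from $k$ copies to $\ell=\lceil(1-\varepsilon)k\rceil$ copies such that*
$$\tfrac12\big\|\Lambda(\rho_0^{(k)})-\rho_1^{(\ell)}\big\|_1\le\tfrac1{10}e^{-c\varepsilon^2k},\qquad D_0(\Lambda)\le\frac{CW\sqrt{\ln(pd)}}{\varepsilon}.$$

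The proof is in Appendix C. The case $p=1$, $d=2^n$ covers all pure states of $n$ qubits, and the case $p=n$, $d=2$ covers Eq. (1).

If the interceptor held a weak coherent state describing the difference between the coupled samples, a beam splitter would complete the attack. That state has little entropy, and a recovery map can simulate it from the copies. The disturbance is governed by its entropy per spare copy, which is where the dimension enters.

### B. Tasks That Resist Forgery

**Theorem 3.** *There are absolute constants $L_0,n_0>0$ such that the following holds for $0<L\le L_0$ and $n\ge n_0$. There is an $L$-Lipschitz task on pure $n$-qubit states, a number $k\le CL^{-2}$, and, for every $\ell\in[k/2,k]$, an accurate classifier on $\ell$ copies with*
$$r_{\rm erase}\ge cL,\qquad r_{\rm forge}\ge c\min\{1,L\sqrt n\}.$$
*The classifier may abstain, and it uses only adaptive single-qubit measurements. The same holds for a product-encoded task with $\sqrt{\ln n}$ in place of $\sqrt n$.*

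The proof is in Appendix D. Each sample carries two weakly encoded keys, one per label, and a small amplitude that reveals the key of its own label. Moving this amplitude to the other label is a perturbation of size $O(L)$. It requires the other key, however, which the copies allow one to verify but not to learn. The sender and receiver share no secret.

If abstention is replaced by the label $0$, the classifier remains accurate, and the same lower bound applies to passing class $0$ off as class $1$. By Theorem 1, a loss-tolerant classifier without abstention cannot protect both classes in this way.

**Corollary 2.** *Let $0<L\le L_0$, $n\ge n_0$ and $0<\varepsilon\le1/2$. Take suprema over $L$-Lipschitz tasks on pure $n$-qubit states, over $k$, and over accurate classifiers. Then*
$$cL\le\sup r_{\rm erase}\le\frac{CL}\varepsilon,\qquad c\min\{1,L\sqrt n\}\le\sup r_{\rm forge}\le\min\Big\{1,\frac{CL\sqrt n}{\varepsilon}\Big\}.$$
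*For product-encoded tasks the same holds with $\sqrt{\ln n}$ in place of $\sqrt n$.*

## V. Discussion

Table I collects the results.

| Adversary and goal | Best robustness | At $L\asymp n^{-1/2}$ |
|---|---|---|
| Sender, either goal | $\Theta(L)$ | $\Theta(1/\sqrt n)$ |
| Interceptor, erasure | $\Theta(L)$ | $\Theta(1/\sqrt n)$ |
| Interceptor, forgery, encoding (1) | $\Theta(\min\{1,L\sqrt{\ln n}\})$ | $\Theta(\sqrt{\ln n/n})$ |
| Interceptor, forgery, any pure states | $\Theta(\min\{1,L\sqrt n\})$ | $\Theta(1)$ |

*Table I. The best robustness of an accurate classifier over $L$-Lipschitz tasks on pure $n$-qubit states, for a fixed tolerated loss $\varepsilon$.*

For a loss-tolerant classifier that must return a label, the interceptor's ignorance of the sample does not improve the scale set by concentration of measure. It can, however, make tampering detectable. For that purpose the encoding matters, which gives one answer to the question raised in [4].

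The results have limits. The attacks use full knowledge of the distributions and are not claimed to be efficient. The disturbance is measured per copy and on average. The tasks of Theorem 3 are constructed, so they show what smoothness permits and say nothing about natural images. Finally, we have not determined the optimal dependence on $\varepsilon$, or the robustness to forgery when no loss is tolerated.

## Appendices

Auxiliary symbols are local to each appendix.

### A. Proof of Proposition 1

Talagrand's inequality [19] states that the quadratic Wasserstein distance between a measure $\nu$ and the standard Gaussian $\gamma$ is at most $\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$. Each conditioned Gaussian has relative entropy $\ln2$. By the triangle inequality, the two have a coupling with $\mathbb E\|z-z'\|_2^2\le8\ln2$. Hence $(\mathbb E\,\theta^2)^{1/2}\le2.36L$. Accuracy gives
$$0.8\le\tfrac12\|\rho_0^{(k)}-\rho_1^{(k)}\|_1\le\mathbb E\sqrt{1-F^k}\le2.36\sqrt k\,L,$$
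so $k\ge(3L)^{-2}$.

For pure product states, $\sum_i\theta_i^2\le-\ln\prod_i\cos^2\theta_i=-\ln\cos^2\theta$, which is $\theta^2(1+o(1))$ as $\theta\to0$. The quantity $(\sum_i\theta_i^2)^{1/2}$ is a metric. Subdividing the segment from $z$ to $z'$ therefore bounds it by $L\|z-z'\|_2$. ∎

### B. Proof of Theorem 1

Let $s$ and $t$ be independent real random variables with densities $2\,\mathrm{sech}(2\pi s)$ and $\frac\pi2\mathrm{sech}^2(\pi t)$. Their characteristic functions are
$$\mathbb E\,e^{isu}=\mathrm{sech}(u/4),\qquad\mathbb E\,e^{itu}=\frac{u/2}{\sinh(u/2)}.\tag{2}$$
Identity factors are left implicit, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the Hilbert–Schmidt structure.

#### 1. Two stability lemmas

Let $\mathcal A(x,y)=\operatorname{tr}\sqrt x\sqrt y$. For positive definite $x,y$, define
$$\Omega_s=y^{1/4+is}x^{1/4-is},\qquad K_{0,s}(x,y)=|\Omega_s|\,x^{-1/2},\qquad K_{1,s}(x,y)=\Omega_s^\dagger\,y^{-1/2}.$$
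Then $\|\Omega_s\|_2^2=\mathcal A(x,y)$, and
$$K_{0,s}\,x\,K_{0,s}^\dagger=\Omega_s^\dagger\Omega_s=K_{1,s}\,y\,K_{1,s}^\dagger.\tag{3}$$
By Eq. (2), the entries of $\mathbb E_sK_{0,s}^\dagger K_{0,s}$ in an eigenbasis of $x$ are $2(\sqrt y)_{ij}/(\sqrt{x_i}+\sqrt{x_j})$. The same holds for $K_{1,s}$ with $x$ and $y$ exchanged. Thus
$$\big(\mathbb E_sK_{0,s}^\dagger K_{0,s},\ \mathbb E_sK_{1,s}^\dagger K_{1,s}\big)=\nabla(2\mathcal A)(x,y).\tag{4}$$

**Lemma 1.** *Let $x,y>0$ act on $A\otimes B$, with marginals $x_A,y_A$. Put $a=\mathcal A(x,y)$ and $a'=\mathcal A(x_A,y_A)$. Then*
$$\mathbb E_s\big\|[K_{0,s}(x_A,y_A)-K_{0,s}(x,y)]\,x^{1/2}\big\|_2^2\le2(a'-a),$$
*and the same bound holds with $K_{1,s}$ and $y^{1/2}$ in place of $K_{0,s}$ and $x^{1/2}$.*

*Proof.* Let $\omega_s=y_A^{1/4+is}x_A^{1/4-is}$. The maps $X\mapsto Xx_A^{-1/2}x^{1/2}$ and $X\mapsto y^{1/2}y_A^{-1/2}X$ are isometries from operators on $A$ to operators on $A\otimes B$. By Eq. (2), every finite linear combination $f$ of functions $z\mapsto e^{uz}$ with real $u$ satisfies
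$$f(\tfrac14)=\tfrac12\,\mathbb E_s\big[f(-is)+f(\tfrac12-is)\big].\tag{5}$$

Take $f(z)=\operatorname{tr}[\Omega_0^\dagger\,y^zy_A^{-z}\,\omega_0\,x_A^{z-1/2}x^{1/2-z}]$. Its values are
$$f(\tfrac14)=a,\qquad f(-is)=\langle\Omega_s,\omega_sx_A^{-1/2}x^{1/2}\rangle,\qquad f(\tfrac12-is)=\langle\Omega_s,y^{1/2}y_A^{-1/2}\omega_s\rangle.$$
Expanding the squares gives
$$\mathbb E_s\Big[\|\omega_sx_A^{-1/2}x^{1/2}-\Omega_s\|_2^2+\|y^{1/2}y_A^{-1/2}\omega_s-\Omega_s\|_2^2\Big]=2(a'-a).$$
Taking the adjoint inside the second norm proves the claim for $K_{1,s}$.

For $K_{0,s}$, let $P=x_A^{-1/4}x^{1/4}$ and $Q=y_A^{-1/4}y^{1/4}$, so that $\Omega_0=Q^\dagger\omega_0P$. Put
$$p=\operatorname{tr}\big(|\Omega_0|P^\dagger|\omega_0|P\big),\qquad p'=\operatorname{tr}\big(|\Omega_0^\dagger|Q^\dagger|\omega_0^\dagger|Q\big).$$
Apply Eq. (5) to $\operatorname{tr}[|\Omega_0|\,x^zx_A^{-z}\,|\omega_0|\,x_A^{z-1/2}x^{1/2-z}]$. Since $|\Omega_s|=x^{is}|\Omega_0|x^{-is}$, and likewise for $\omega_s$, we obtain
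$$p=\mathbb E_s\operatorname{Re}\big\langle|\Omega_s|,\,|\omega_s|x_A^{-1/2}x^{1/2}\big\rangle\le\tfrac12(a+a').$$
Exchanging $x$ and $y$ gives $p'\le\frac12(a+a')$. With the polar decompositions $\Omega_0=U|\Omega_0|$ and $\omega_0=V|\omega_0|$,
$$a=\operatorname{tr}\big(\Omega_0^\dagger Q^\dagger\omega_0P\big)=\operatorname{tr}\Big(U^\dagger\big[|\Omega_0^\dagger|^{1/2}Q^\dagger|\omega_0^\dagger|^{1/2}\big]\,V\,\big[|\omega_0|^{1/2}P|\Omega_0|^{1/2}\big]\Big)\le\sqrt{pp'}.$$
Hence $p\ge2a-p'$. The quantity to be bounded equals $a+a'-2p$, which is at most $2(a'-a)$. ∎

**Lemma 2.** *Let $N=\mathbb E_iN_i$ be a finite average of positive definite operators, and let $\psi$ be a unit vector. Then*
$$\mathbb E_{i,t}\big\|N_i^{1/2+it}N^{-1/2-it}\psi-\psi\big\|^2\le\langle\psi|\ln N-\mathbb E_i\ln N_i|\psi\rangle.$$

*Proof.* Call the right side $\gamma$. The function $f(z)=\mathbb E_i\langle\psi|N_i^zN^{-z}|\psi\rangle$ is analytic and bounded on $0\le\operatorname{Re}z\le\frac12$, with $f(0)=1$ and $f'(0)=-\gamma$. On both edges $\mathbb E_i\|N_i^zN^{-z}\psi\|^2=1$, so $u=1-\operatorname{Re}f$ is nonnegative there. The Poisson formula for the strip gives, for $0<\xi<\frac12$,
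$$u(\xi)\ge\int\frac{\sin2\pi\xi}{\cosh2\pi t+\cos2\pi\xi}\,u(\tfrac12+it)\,dt.$$
Dividing by $\xi$ and letting $\xi\downarrow0$ yields $\gamma\ge2\,\mathbb E_tu(\frac12+it)$. The last expression is the left side of the claim. ∎

#### 2. A variational problem

If $\varepsilon k<3$, then $W^2/\varepsilon^2>1/3$, and a channel with constant output proves the theorem. Otherwise let $w=\lfloor\varepsilon k/3\rfloor\ge\varepsilon k/6$.

We may assume that all $\rho_b^{(j)}$ are positive definite. Indeed, replace both coupled samples by the maximally mixed state with probability $\zeta$. This does not increase $\mathbb E\,\theta^2$. As $\zeta\to0$, a subsequence of the resulting channels converges, and both conclusions pass to the limit.

Let $\mathcal C_m$ be the set of pairs $G=(G_0,G_1)$ of permutation-invariant positive operators on $m$ copies such that
$$\operatorname{tr}xG_0+\operatorname{tr}yG_1\ge2\mathcal A(x,y)\qquad\text{for all }x,y\ge0.\tag{6}$$
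This set is closed and convex, and it contains $(I,I)$. The function $\mathcal A$ is jointly concave [20] and homogeneous of degree one. Therefore, for permutation-invariant $x,y>0$, the pair (4) belongs to $\mathcal C_m$, and it is the only member with equality in Eq. (6) at $(x,y)$.

For $m\le j$ and $q>0$, let $T$ be a uniformly random $m$-subset of $\{1,\dots,j\}$. A subscript $T$ places an operator on the copies in $T$. Define
$$N_b=q+\mathbb E_TG_{b,T},\qquad\Psi(j,m,q)=\max_{G\in\mathcal C_m}\ \Big[-\sum_{b=0,1}\operatorname{tr}\rho_b^{(j)}\ln N_b\Big].$$
The maximum exists because the objective is continuous and tends to $-\infty$ as $\|G\|\to\infty$.

**Lemma 3.** *If $m+w\le j\le k$ and $e^{-w}\le q\le1$, then*
$$-2\ln2\le\Psi(j,m,q)\le8\ln22+8e^4k^2W^2/w.$$

*Proof.* The pair $(I,I)$ gives the lower bound. For the upper bound, fix $G\in\mathcal C_m$.

*An operator inequality.* Apply Eq. (6) to multiples of rank-one projectors and optimize the multiples. This gives $\langle\chi|G_0|\chi\rangle\langle\chi'|G_1|\chi'\rangle\ge|\langle\chi|\chi'\rangle|^4$ for unit vectors. In particular, $G_0$ and $G_1$ are invertible.

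For integers $u,v$, let $E_u$ and $E'_v$ be the spectral projectors of $G_0$ on $(e^{u-1},e^u]$ and of $G_1$ on $(e^{v-1},e^v]$. Then $\|E_uE'_v\|\le\min\{1,e^{(u+v)/4}\}$, so
$$\|E_uG_0^{-1/8}G_1^{-1/8}E'_v\|\le e^{1/4}e^{-|u+v|/8}.$$
Blocks with the same value of $u+v$ have orthogonal domains and orthogonal ranges. Summing over that value gives $\|G_0^{-1/8}G_1^{-1/8}\|\le e^{1/4}\coth\frac1{16}<21$. Thus $R_b=21G_b^{1/4}$ satisfies $R_1\ge R_0^{-1}$. By operator concavity of the fourth root,
$$M_b:=e^{-w}+\mathbb E_TR_{b,T}\le22N_b^{1/4}.\tag{7}$$

*The sender's perturbation.* Fix a coupled pair at angle $\theta$. Choose purifications $\phi_0,\phi_1$ with overlap $\cos\theta$, and let $U$ be the rotation by $\theta$ in their plane with $U\phi_1=\phi_0$. We claim that
$$\kappa\,U^{\otimes j}=\mathbb E_TO_T+e^{-w}O'\qquad\text{for some }\kappa>0\text{ with }-\ln\kappa\le e^4k^2\theta^2/w.\tag{8}$$
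Here $O_T$ and $O'$ are contractions, and $O_T$ acts only on the copies outside $T$ and their purifying systems.

Let $p=w/(e^2k)$. If $\theta>p$, take $\kappa=e^{-w}$, $O_T=0$ and $O'=U^{\otimes j}$. If $\theta\le p$, let $a=1-\theta^2/p$. For $|\vartheta|\le\theta$,
$$|ae^{i\vartheta}-(1-p)|^2\le(p-\theta^2/p)^2+\theta^2\le p^2.$$
Hence $aU=(1-p)I+pY$ with $\|Y\|\le1$. It follows that $a^jU^{\otimes j}=\mathbb E_SY^{\otimes S}$, where $S$ contains each index independently with probability $p$.

We have $\Pr[|S|>w]\le(ekp/w)^w=e^{-w}$. When $|S|\le w$, choose $T$ uniformly among the $m$-subsets disjoint from $S$. Otherwise choose it uniformly among all $m$-subsets. By symmetry $T$ is uniform, and $O_T=\mathbb E[Y^{\otimes S}\mathbf 1_{|S|\le w}\mid T]$ gives Eq. (8) with $\kappa=a^j$. Here $-\ln\kappa\le2k\theta^2/p$, as required.

*Combining the two.* The operator $O_T$ commutes with $R_{0,T}$, so $O_T^\dagger R_{0,T}^{-1}O_T\le R_{1,T}$. Therefore
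$$\begin{pmatrix}M_0&\kappa U^{\otimes j}\\\kappa U^{\dagger\otimes j}&M_1\end{pmatrix}=\mathbb E_T\begin{pmatrix}R_{0,T}&O_T\\O_T^\dagger&R_{1,T}\end{pmatrix}+e^{-w}\begin{pmatrix}I&O'\\O'^\dagger&I\end{pmatrix}\ge0.$$
This says that $M_1\ge\kappa^2U^{\dagger\otimes j}M_0^{-1}U^{\otimes j}$. The logarithm is operator monotone, so
$$-\sum_b\langle\phi_b^{\otimes j}|\ln M_b|\phi_b^{\otimes j}\rangle\le-2\ln\kappa.$$
Equation (7) gives $-\ln N_b\le4\ln22-4\ln M_b$. Averaging over the coupling finishes the proof. ∎

#### 3. The channels

Let $G$ be a maximizer for $(j,m,q)$, and put
$$\tau_b=\mathbb E_t\,N_b^{-1/2-it}\rho_b^{(j)}N_b^{-1/2+it}.$$
This operator is positive definite and permutation invariant. Write $\tau_b^{(m)}$ for its marginal on $m$ copies. By Eq. (2), $\tau_b$ is the gradient at $N_b$ of the concave function $N\mapsto\operatorname{tr}\rho_b^{(j)}\ln N$. Thus for all $N'>0$,
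$$-\operatorname{tr}\rho_b^{(j)}\ln N'\ge-\operatorname{tr}\rho_b^{(j)}\ln N_b+\operatorname{tr}\tau_b(N_b-N').\tag{9}$$

First-order optimality on the convex set $\mathcal C_m$ shows that $G$ minimizes $G'\mapsto\sum_b\operatorname{tr}\tau_b^{(m)}G'_b$. Consequently
$$G_b=\mathbb E_sK_{b,s}^\dagger K_{b,s},\qquad\text{where }K_{b,s}=K_{b,s}\big(\tau_0^{(m)},\tau_1^{(m)}\big).$$

The attack on class $b$ first keeps $j$ copies and draws $t$. It then applies the instrument with operators
$$K_{b,s,T}\,N_b^{-1/2-it}\qquad\text{and}\qquad\sqrt q\,N_b^{-1/2-it},$$
where the first family is weighted by the distribution of $(s,T)$. The instrument is complete because $q+\mathbb E_TG_{b,T}=N_b$. On outcome $(s,T)$ the attack outputs the copies in $T$. On the remaining outcome, called failure, it outputs a fixed state that is the same for both classes.

Averaged over the sample, the successful part of the output is $\mathbb E_sK_{b,s}\tau_b^{(m)}K_{b,s}^\dagger$. By Eq. (3) it does not depend on $b$. The failure probability $\alpha=q\operatorname{tr}\tau_b$ is then also independent of $b$. The two outputs are therefore equal, for every choice of $(j,m,q)$.

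#### 4. The choice of parameters

Let $m<j$. Put $N_{b,i}=q+\mathbb E[G_{b,T}\mid i\notin T]$, which does not act on copy $i$ and satisfies $\mathbb E_iN_{b,i}=N_b$. Define
$$\gamma_b=\operatorname{tr}\rho_b^{(j)}\big(\ln N_b-\mathbb E_i\ln N_{b,i}\big),\qquad\Delta=\mathcal A\big(\tau_0^{(m)},\tau_1^{(m)}\big)-\mathcal A\big(\tau_0^{(m+1)},\tau_1^{(m+1)}\big).$$
These quantities are nonnegative by Lemmas 2 and 1. With $\Psi=\Psi(j,m,q)$, we have
$$\begin{aligned}\Psi(j-1,m,q)&\ge\Psi+\gamma_0+\gamma_1,\\\Psi(j,m+1,q)&\ge\Psi+2\Delta,\\\Psi(j,m,q/e)&\ge\Psi+2(1-e^{-1})\alpha.\end{aligned}\tag{10}$$
The first line uses the same $G$ on $j-1$ copies. The second uses the pair (4) at $(\tau_0^{(m+1)},\tau_1^{(m+1)})$ together with Eq. (9). The third uses the same $G$ together with Eq. (9).

In particular, $\Psi$ is monotone under each of these three steps. Consider
$$\Psi_r=\Psi(k-r,\ \ell+r,\ e^{-r}),\qquad r=0,\dots,w.$$
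Since $k-\ell\ge3w$, Lemma 3 applies to every term. Using $kW^2\ge1$, we find $r<w$ with
$$\eta:=\Psi_{r+1}-\Psi_r\le\frac{\Psi_w-\Psi_0}{w}\le\frac{CW^2}{\varepsilon^2}.$$
Fix $(j,m,q)=(k-r,\ell+r,e^{-r})$. By monotonicity, each left side of Eq. (10) is at most $\Psi_{r+1}$. Hence
$$\gamma_b\le\eta,\qquad2\Delta\le\eta,\qquad\alpha\le\eta.$$

#### 5. The disturbance

Fix $b$. Let $\phi$ purify the sample, let $\psi=\phi^{\otimes j}$, and let $Q_i=I-|\phi\rangle\langle\phi|$ act on copy $i$ and its purifying system. Given $T$, choose $i\notin T$ and $i'\in T$ uniformly, and set $T^+=T\cup\{i\}$. Let $K^+_{b,s}=K_{b,s}(\tau_0^{(m+1)},\tau_1^{(m+1)})$, which is permutation invariant. Define the random vectors
$$v=K_{b,s,T}N_b^{-1/2-it}\psi,\qquad v^-=K_{b,s,T}N_{b,i}^{-1/2-it}\psi,\qquad v^+=K^+_{b,s,T^+}N_b^{-1/2-it}\psi.$$
Write $\|\cdot\|_*$ for the root mean square norm over the sample and over $s,t,T,i,i'$.

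Lemma 1, applied to $\tau_0^{(m+1)}$ and $\tau_1^{(m+1)}$, gives $\|v-v^+\|_*^2\le2\Delta\le\eta$. Given $i$, the average of $K_{b,s,T}^\dagger K_{b,s,T}$ is at most $N_{b,i}$. Lemma 2 therefore gives
$$\|v-v^-\|_*^2\le\big\|N_{b,i}^{1/2+it}N_b^{-1/2-it}\psi-\psi\big\|_*^2\le\gamma_b\le\eta.$$

No operator in $v^-$ acts on copy $i$, so $Q_iv^-=0$. Thus $\|Q_iv^+\|_*\le2\sqrt\eta$.

The vector $v^+$ depends on the indices only through $T^+$, and the pairs $(T^+,i)$ and $(T^+,i')$ have the same distribution. Hence $\|Q_{i'}v^+\|_*\le2\sqrt\eta$, and so $\|Q_{i'}v\|_*\le3\sqrt\eta$.

The index $i'$ is a uniformly chosen output copy. Discarding its purifying system can only increase the fidelity. Counting failure as infidelity one, we get
$$D_b^2\le\|Q_{i'}v\|_*^2+\alpha\le10\eta.$$
Finally, the attack keeps $\ell$ of its $m$ output copies at random. This preserves both the disturbance and the equality of the outputs. ∎

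### C. Proof of Theorem 2

We use the following consequence of [16, Theorem 2.1 and Remarks 2.2 and 2.4], valid on separable Hilbert spaces. Let $\rho_{AXB}$ have finite marginal entropies, with $B$ finite-dimensional. Then there is a channel $\mathcal R:A\to AX$ with
$$\mathcal R(\rho_A)=\rho_{AX},\qquad F\big(\mathcal R(\rho_{AB}),\rho_{AXB}\big)\ge e^{-I(X:B|A)}.\tag{11}$$

We also use the standard entropy bound for bosonic modes. A state of $M$ modes with mean photon number at most $R$ has entropy at most $Mh(R/M)$, where $h(a)=(1+a)\ln(1+a)-a\ln a$.

**Lemma 4.** *Let $a$, $x$ and $\phi$ be jointly random pure states of $A$, $X$ and a finite-dimensional system. Suppose $\mathbb Ea$ has finite entropy and $\mathbb Ex$ has entropy $S<\infty$. For every integer $w\ge1$ there is a channel $\mathcal R$ such that*
$$\mathbb E\,\mathcal R(a\otimes\phi^{\otimes w})=\mathbb E\,a\otimes x,\qquad F\big(\mathbb E\,\mathcal R(a\otimes\phi^{\otimes w})\otimes\phi,\ \mathbb E\,a\otimes x\otimes\phi\big)\ge e^{-S/w}.$$

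*Proof.* Consider the separable state $\mathbb E\,a\otimes x\otimes\phi^{\otimes w}$ on $AXB_1\cdots B_w$. Its conditional entropies are nonnegative, so the chain rule gives
$$\sum_{j=0}^{w-1}I(X:B_{j+1}|AB_1\cdots B_j)=S(X|A)-S(X|AB_1\cdots B_w)\le S.$$
Some term is at most $S/w$. For that $j$, apply Eq. (11) with $AB_1\cdots B_j$ as the conditioning system and $B_{j+1}$ as the outside copy. Then discard $B_1\cdots B_j$. ∎

We turn to the theorem. Let $C_0$ be a large constant. If $W^2\ln(pd)/\varepsilon^2\ge1/C_0$, it suffices to output $\rho_1^{(\ell)}$. We may therefore assume $\varepsilon^2k\ge C_0\ln(pd)$.

*Conversion to a coherent state.* Set aside $w=\lfloor\varepsilon k/4\rfloor$ copies. For each of the $p$ factors, draw an independent Poisson number with mean $u=(1-\varepsilon/2)k$. Store that many copies of the factor in the bosonic Fock space over $\mathbb C^d$. The remaining $k-w$ copies suffice except with probability $pe^{-c_1\varepsilon^2k}$, for an absolute constant $c_1>0$.

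Up to that error, the sample $\phi_0=\bigotimes_i\phi_{0,i}$ becomes the coherent state on $pd$ modes with amplitude
$$\alpha=\sqrt u\,\big(e^{i\vartheta_i}\phi_{0,i}\big)_{i\le p},$$
averaged over independent uniform phases $\vartheta_i$. By linearity we may treat these phases as part of the random sample.

*The ideal attack.* Let $\phi_1$ be the coupled sample, with phases chosen so that $\langle\phi_{0,i}|\phi_{1,i}\rangle\ge0$. Put $\tau=1-\varepsilon/4$ and
$$\beta=\sqrt{\frac{\tau u}{1-\tau}}\,\big(e^{i\vartheta_i}(\phi_{1,i}-\phi_{0,i})\big)_{i\le p}.$$
A beam splitter maps $|\alpha\rangle|\beta\rangle$ to a product of coherent states, one of which has amplitude
$$\sqrt\tau\,\alpha+\sqrt{1-\tau}\,\beta=\sqrt{\tau u}\,\big(e^{i\vartheta_i}\phi_{1,i}\big)_{i\le p}.$$
Count the photons of each factor in this output, and keep $\ell$ of them. Since $\tau u\ge(1-3\varepsilon/4)k$, the result is exactly $\phi_1^{\otimes\ell}$, except with probability $pe^{-c_1\varepsilon^2k}$. These operations form a fixed channel $\mathcal D$.

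For $C_0$ large, the two failure probabilities sum to some $\zeta\le\frac1{10}e^{-c_1\varepsilon^2k/2}$. In particular, $\zeta\le C/(\varepsilon^2k)\le CW^2/\varepsilon^2$.

*The actual attack.* Apply Lemma 4 with $a=|\alpha\rangle\langle\alpha|$, $x=|\beta\rangle\langle\beta|$ and $\phi=\phi_0$, using the $w$ copies set aside. Then apply $\mathcal D$. The first conclusion of the lemma shows that the averaged output is within trace distance $\zeta$ of $\rho_1^{(\ell)}$.

The mean photon number of $x$ is at most $R=4kW^2/\varepsilon$, and $R\ge1$. Hence $S\le R[1+\ln(1+pd)]$, and
$$S/w\le CW^2\ln(pd)/\varepsilon^2.$$

To bound the disturbance, imagine a swap test between a random output copy and one additional copy of $\phi_0$. Its failure probability is half the mean infidelity. Assume first that the conversion to $|\alpha\rangle$ is exact. Let $\pi$ and $\pi'$ be the failure probabilities for the actual and ideal attacks. Then $2\pi'\le W^2+\zeta$. The second conclusion of Lemma 4 and monotonicity of the fidelity give
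$$(\sqrt\pi-\sqrt{\pi'})^2\le2\big(1-e^{-S/2w}\big)\le S/w.$$
Restoring the conversion error, we obtain
$$D_0^2\le2\pi+\zeta\le4\pi'+4S/w+\zeta\le CW^2\ln(pd)/\varepsilon^2.\qquad∎$$

### D. Proof of Theorem 3

*Parameters.* With $h$ as in Appendix C, fix $a\in(0,1)$ such that $8h(a)\le0.05$. Set
$$A=4/\sqrt a,\qquad\delta=10^{-3},\qquad\lambda=\frac{\delta L}{7A},\qquad k=\lfloor a/\lambda^2\rfloor.$$
Let the key length $M$ satisfy $260/a\le M\le\lambda^{-2}$. For small $L_0$ we have $A\lambda\le1/2$ and $\ell\ge a/(4\lambda^2)$.

*The task.* The latent vector is $(z_*,z^0,z^1)\in\mathbb R\times\mathbb R^M\times\mathbb R^M$. The class is $b=1$ if $z_*>0$, and $b=0$ otherwise. Let $f(t)=\min\{1,\max\{0,t/\delta\}\}$, and define keys by $u^0_i=f(z^0_i)$ and $u^1_i=f(z^1_i)$. Put
$$|\mathrm{key}(u)\rangle=\bigotimes_{i=1}^M\big[\cos(\lambda u_i)|0\rangle+\sin(\lambda u_i)|1\rangle\big],\qquad v=A\lambda f(|z_*|)\,|b\rangle\otimes|\phi(u^b)\rangle,$$
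where $\phi$ is the encoding (1) on $M$ qubits. The vector $v$ has $2^{M+1}$ nonnegative entries $v_y$. The sample is
$$|\mathrm{key}(u^0)\rangle\otimes|\mathrm{key}(u^1)\rangle\otimes|\mathrm{tag}(v)\rangle,$$
with one of two tags:

(i) $\sqrt{1-\|v\|^2}\,|0\rangle|0\cdots0\rangle+|1\rangle\otimes v$, on $M+2$ qubits;

(ii) $\bigotimes_y[\cos v_y|0\rangle+\sin v_y|1\rangle]$, on $2^{M+1}$ qubits.

Unused qubits are set to $|0\rangle$. With tag (ii) the task is product-encoded.

The vector $v$ vanishes at $z_*=0$ and is $3A\lambda/\delta$-Lipschitz on each half-space, hence everywhere. Both tags are $2$-Lipschitz in $v$, and the pair of key registers is $\lambda/\delta$-Lipschitz. The task is therefore $L$-Lipschitz.

*The classifier.* Measure all tags in the computational basis. If every outcome is zero, abstain. Otherwise the first nonzero outcome specifies an index $y=(b',x)$ with $x\in\{0,1\}^M$. For tag (i) this is the string after the first qubit, and for tag (ii) it is the position of the first $1$.

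Choose
$$r=\lceil64/(M\lambda^2)\rceil\le65/(M\lambda^2)\le\ell$$
copies at random. Test, qubit by qubit, whether key register $b'$ of each is in the state $|\mathrm{key}(x)\rangle$. Return $b'$ if all tests pass, and abstain otherwise.

*Accuracy.* Except with probability $\delta$, we have $\|v\|=A\lambda$. In that case, all tag outcomes vanish with probability at most $e^{-\ell A^2\lambda^2}\le e^{-4}$.

Any observed index has $b'=b$, and has $x_i=u_i^b$ wherever $u_i^b\in\{0,1\}$. The expected number of other coordinates is at most $\delta M$. The key test thus fails with probability at most $r\lambda^2\delta M\le65\delta$. The total error is at most $66\delta+e^{-4}<0.1$.

*Forgery.* Consider an attack on class $b$ with disturbance $D$, and let $u=u^{1-b}$. Let $x$ be the string read by the classifier, or $x=0$ if there is none. It is the outcome of a measurement on the $k$ transmitted copies.

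The key $u$ is independent of the rest of the sample and enters only through its own register. The $k$ copies of each qubit of that register lie in the symmetric subspace, and their mean number of ones is at most $k\lambda^2\le a$. Their averaged state therefore has entropy at most $h(a)$. Holevo's bound gives $I(u:x)\le Mh(a)$.

For a fixed string $x$, the events $|x_i-u_i|=1$ are independent, and each has probability at least $3/8$. By Hoeffding's inequality, $\|x-u\|^2<M/8$ would have probability at most $e^{-M/8}$ if $x$ and $u$ were independent. Data processing for relative entropy then gives
$$\Pr\big[\|x-u\|^2<M/8\big]\le\frac{Mh(a)+\ln2}{M/8}\le0.1.$$

Let $\Pi_x$ and $\Pi_u$ project key register $1-b$ of the $r$ chosen copies onto $|\mathrm{key}(x)\rangle^{\otimes r}$ and $|\mathrm{key}(u)\rangle^{\otimes r}$. If $\|x-u\|^2\ge M/8$, then $\|\Pi_x\Pi_u\|^2\le e^{-r\lambda^2\|x-u\|^2}\le e^{-8}$. Consequently
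$$\Pi_x\le2e^{-8}I+2(I-\Pi_u).$$

The tag measurement acts on other registers. By a union bound over the chosen copies, the overall expectation of $I-\Pi_u$ is therefore at most $rD^2$. So the classifier returns $1-b$ with probability at most
$$0.1+2e^{-8}+\frac{130D^2}{M\lambda^2}.$$
Forgery thus requires $D\ge\lambda\sqrt M/20$.

Take $M$ as large as $M\le\lambda^{-2}$ and the number of qubits allow. The latter constraint is $3M+2\le n$ for tag (i), and $2M+2^{M+1}\le n$ for tag (ii). For small $L_0$ and large $n_0$ this choice satisfies $M\ge260/a$, and it gives the stated bounds on $r_{\rm forge}$.

*Erasure.* For a pure sample, a union bound shows that the mean infidelity of the entire output with $\ell$ copies of the sample is at most $\ell D^2$. Any outcome probability therefore changes by at most $\sqrt\ell D$. Erasure requires $D\ge0.4/\sqrt k\ge cL$. This argument also applies to a sender. ∎

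### E. Proofs of Corollaries 1 and 2

In both proofs take $W=3L$, as Proposition 1 permits.

For Corollary 1 we may assume $W\le1/4$. Apply Theorem 1 with $\varepsilon=\sqrt W$, and append $k-\ell\le\varepsilon k$ copies of a fixed state to both outputs. The outputs remain equal, and the mean trace distance per copy is at most $\varepsilon+CW/\varepsilon=O(\sqrt L)$.

For Corollary 2, the lower bounds are Theorem 3. Under the channels of Theorem 1, the probabilities of a correct answer on the two classes sum to at most one, so one channel erases the label. Under the channel of Theorem 2, an accurate classifier returns $1$ on class $0$ with probability at least $0.8$. Taking $(p,d)=(1,2^n)$ or $(n,2)$ gives the remaining upper bounds. ∎
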